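\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On the universality of popular rankings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters who rank a set of candidates can also vote between two rankings, each supporting the one that is closer to her own in Kendall distance. A ranking that loses no such vote is called popular. We show that, up to any fixed error $\varepsilon>0$ in the vote shares, voting between rankings can simulate every election. Each alternative is represented by a ranking, the margins between alternatives are reproduced, and no further ranking does better against the representatives than some alternative does. The simulation takes polynomial time, even if a circuit describes exponentially many alternatives with polynomially bounded utilities.

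We derive three consequences, all for an unbounded number of voters. First, it is $\Sigma_2^p$-hard to distinguish profiles that have a strongly popular ranking from profiles in which every ranking is outvoted by more than a $(1-\varepsilon)$-fraction of the voters. Second, in the worst case, Condorcet winning sets of rankings must be exactly as large as in unrestricted elections. Third, a Kemeny consensus of $m$ candidates is weakly preferred to any given challenger by a $2/m^2$-fraction of the voters, but unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time rule guarantees a fraction $m^{-d}$ for any constant $d$.
\end{abstract}

\noindent\emph{Keywords:} popular ranking, majority rule, Kendall distance, Condorcet winning set, complexity

\section{Introduction}

When a group has to agree on a ranking of candidates, it is natural to look for one that the group would not vote to replace. Van Zuylen, Schalekamp and Williamson~\cite{VSW14} made this precise by letting each voter compare two rankings according to their Kendall distance from her own. In the terminology of Kraiczy, Cseh and Manlove~\cite{KCM23}, a ranking is \emph{weakly popular} if no challenger wins the votes of more than half of the group. It is \emph{strongly popular} if it never loses even when the indifferent voters are left out of the count.

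Popular rankings may fail to exist, and so may the popular matchings on which they are modelled. For matchings, the combinatorial structure supplies good substitutes. In house allocation, a popular lottery can be computed in polynomial time~\cite{KMN11}, and there are always two matchings such that no majority prefers a third one to both~\cite{CLN+25,KMS26}. Unrestricted elections do not have the latter property.

There are reasons to hope for similar results on rankings. A voter's preferences over all $m!$ rankings are determined by her favourite one. Moreover, every popular ranking is a topological sort of the majority graph, and hence a Kemeny consensus~\cite{VSW14,KCM23}. How much does this structure restrict majority voting? We show that if an arbitrarily small fraction of the votes is disregarded, then it imposes no restriction at all.

\subsection{Our contribution}

Let $\varepsilon>0$ be any constant. In all of the following results, the numbers of voters and candidates are unbounded.

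\begin{enumerate}
\item Every election can be simulated by a profile of rankings, with an error of at most $\varepsilon$ in the margins (Theorem~\ref{th:sim} and Corollary~\ref{cor:margins}). The simulation accounts for all $m!$ rankings, including those that represent no alternative. It runs in deterministic polynomial time, even when the election is given by a circuit with polynomially bounded utilities.

\item Sets of $k$ rankings have exactly the same worst-case popularity guarantees as sets of $k$ alternatives in unrestricted elections, even if the majority graph is an acyclic tournament (Theorem~\ref{th:sets}). In particular, there are profiles in which a majority can improve on any two rankings at once.

\item Unless $\mathsf{P}=\mathsf{NP}$, there is no constant $d$ for which a polynomial-time rule always finds a ranking that an $m^{-d}$-fraction of the voters weakly prefers to any given challenger. It does not help to allow $m^d$ rankings or an explicitly listed lottery (Theorem~\ref{th:search}). In contrast, a Kemeny consensus always achieves the fraction $2/m^2$.

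\item It is $\Sigma_2^p$-hard to distinguish profiles with a strongly popular ranking from profiles in which every ranking is outvoted by more than a $(1-\varepsilon)$-fraction of all voters (Theorem~\ref{th:gap}). The first open problem in~\cite{KCM23}, which goes back to~\cite{VSW14}, asks for the complexity of deciding whether a popular ranking exists. Our reduction gives $\Sigma_2^p$-completeness for both notions of popularity and for every fixed supermajority threshold below $1$ simultaneously.
\end{enumerate}

The main idea is to let a single random voter imitate a whole electorate. She deals the candidates into piles at random, sorts each pile according to a different member of that electorate, and stacks the piles. Her distance from any fixed ranking is then concentrated around a value that we are largely free to prescribe. We use this freedom to penalise all rankings that do not represent an alternative.

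\subsection{Related literature}

Van Zuylen et al.~\cite{VSW14} proved that finding a ranking that outvotes a given one is $\mathsf{NP}$-hard for seven voters. Kraiczy et al.~\cite{KCM23} lowered this number to six, solved the case of at most three voters, and linked the remaining cases to the Kemeny problem for three voters. They also showed that no positive constant fraction of support can be guaranteed to a single ranking. The Kemeny problem for three voters has since been proved $\mathsf{NP}$-hard by Peters~\cite{Pet26} and by Madarasi~\cite{Mad26}, and Peters notes the resulting hardness of the existence problem for four and five voters. Baharav, Constantinescu and Wattenhofer~\cite{BCW25} proved $\mathsf{coNP}$-hardness of the analogous existence problem for independent binary issues. These reductions to popularity turn on a smallest possible majority, so they do not address approximate popularity.

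Approximate popularity of matchings was introduced by McCutchen~\cite{McC08}, and popular lotteries are the maximal lotteries of Fishburn~\cite{Fis84}. Elkind, Lang and Saffidine~\cite{ELS15} introduced Condorcet winning sets and showed that two alternatives do not always suffice. Charikar et al.~\cite{CLR+25} proved that six do, and Song, Nguyen and Lin~\cite{SNL25} improved this to five. A recent preprint~\cite{Four26} reports that three have also been shown to be insufficient. We do not use this, but Theorem~\ref{th:sets} transfers every such bound to rankings.

McGarvey~\cite{McG53} showed that every oriented graph is the majority graph of some profile. Our simulation is an analogue in which the objects voted on are themselves rankings. The new difficulty is that we cannot choose the set of objects: every ranking is a possible outcome and a possible challenger. Several ingredients of our proof are known. We use McGarvey's pairs of orders, the conflict graph of Feige et al.~\cite{FGL+96}, and Karp's reduction from vertex cover to feedback arc set~\cite{Kar72}. Sampling one clone of each candidate appears in~\cite{Pet26}. The piles can be viewed as a randomised form of the concatenation of several voters' rankings in~\cite[Theorem~5.2]{KCM23}.

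\subsection{Structure of the paper}

Section~\ref{sec:prelim} contains definitions and the tools that we cite. The simulation theorem is proved in Section~\ref{sec:sim}. We draw structural conclusions from it in Section~\ref{sec:struct} and computational ones in Section~\ref{sec:compl}. Section~\ref{sec:summary} lists open problems.

\section{Preliminaries}
\label{sec:prelim}

We introduce profiles and general elections in Section~\ref{sec:rank}, and the popularity notions in Section~\ref{sec:pop}. Section~\ref{sec:tools} collects standard facts from probability theory. We write $[k]=\{1,\dots,k\}$.

\subsection{Rankings and elections}
\label{sec:rank}

Let $C$ be a set of $m\ge2$ candidates and $V$ a set of $n$ voters. A \emph{ranking} $\pi$ is a total order of $C$, and $\rank_\pi[x]$ is the position of $x$ in it. A \emph{profile} $P$ assigns a ranking $\pi_v$ to each voter $v$. The \emph{Kendall distance} $K(\pi,\sigma)$ counts the pairs of candidates that $\pi$ and $\sigma$ order differently. The \emph{gain} of $v$ when $\sigma$ replaces $\pi$ is
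\[
g_v(\sigma,\pi)=K(\pi_v,\pi)-K(\pi_v,\sigma).
\]
Voter $v$ \emph{prefers} $\sigma$ to $\pi$ if her gain is positive, and \emph{abstains} if it is zero. Note that $|g_v(\sigma,\pi)|\le K(\sigma,\pi)$. A \emph{Kemeny consensus} is a ranking $\pi$ that minimises $\sum_v K(\pi_v,\pi)$. The \emph{majority graph} has an arc $(x,y)$ if more than $n/2$ voters rank $x$ before $y$.

A ranking \emph{preserves} an ordered partition $(C_1,\dots,C_k)$ of $C$ if it lists $C_i$ before $C_j$ whenever $i<j$.

\begin{lemma}[{\cite[Lemma~3.3]{KCM23}}]
\label{lem:pres}
Suppose that all voters' rankings preserve an ordered partition. Then for every ranking $\sigma$ there is a ranking $\zeta$ that preserves it and satisfies $K(\pi_v,\zeta)\le K(\pi_v,\sigma)$ for all $v\in V$.
\end{lemma}

To keep the two levels apart, we say that an \emph{election} $\cE$ has a finite set $A$ of \emph{alternatives} and $N$ \emph{agents}. Agent $i$ compares alternatives by a utility function $u_i\colon A\to\{0,1,2,\dots\}$. Her preferences are \emph{strict} if $u_i$ is injective. A profile defines an election whose alternatives are the $m!$ rankings.

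\begin{definition}
A \emph{succinct election} is given by a Boolean circuit of fan-in at most two, sets of gates $O_1,\dots,O_N$, and an accepted input $a_0$, called the \emph{default}. Its alternatives are the accepted inputs, and $u_i(a)$ is the number of gates in $O_i$ that evaluate to $1$ on input $a$.
\end{definition}

An election given by preference lists can be put in this form in polynomial time. The same holds whenever one alternative is known, the alternatives are strings of polynomial length that can be recognised in polynomial time, and the utilities are polynomially bounded and computable in polynomial time.

\subsection{Popularity and the gap problem}
\label{sec:pop}

The \emph{margin} of $a$ over $b$ in an election, and that of $\sigma$ over $\pi$ in a profile, are
\[
\Delta_\cE(a,b)=\frac1N\sum_{i=1}^N\sgn\bigl(u_i(a)-u_i(b)\bigr),\qquad
\Delta_P(\sigma,\pi)=\frac1n\sum_{v\in V}\sgn g_v(\sigma,\pi).
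\]
A ranking $\pi$ is \emph{strongly popular} if $\Delta_P(\sigma,\pi)\le0$ for all $\sigma$. It is \emph{weakly popular} if no ranking is preferred to it by more than $n/2$ voters. We use two relaxations, which apply to all elections and hence also to profiles.

\begin{definition}
A nonempty set of alternatives is \emph{$c$-popular} if no alternative is preferred to all of its members by more than a $(1-c)$-fraction of the agents. A $\frac12$-popular set is a \emph{Condorcet winning set}.
\end{definition}

We identify a ranking with the set containing only it. Thus the $\frac12$-popular rankings are the weakly popular ones, and they include all strongly popular rankings.

\begin{definition}
The \emph{unpopularity margin} of a lottery $p$ over the alternatives is
$\mu_\cE(p)=\max_{a\in A}\Ex_{b\sim p}\,\Delta_\cE(a,b)$.
The lottery is \emph{popular} if $\mu_\cE(p)\le 0$.
\end{definition}

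For a profile we write $\mu_P$, and we regard a single ranking as a lottery. Popular lotteries always exist by the minimax theorem. For a constant $0<\varepsilon\le\frac12$ we study the following promise problem.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
$\varepsilon$-\textsc{gap-popular-ranking}\\
\textbf{Input}: A profile $P$ that either has a strongly popular ranking or has no $\varepsilon$-popular ranking.\\
\textbf{Question}: Does $P$ have a strongly popular ranking?}}
\end{center}

\subsection{Probabilistic tools}
\label{sec:tools}

Random variables are \emph{$k$-wise independent} if any $k$ of them are independent.

\begin{enumerate}
\item[(T1)] (McDiarmid~\cite{McD89}.) Let $Z$ be a function of independent variables such that changing the variable with index $x$ changes $Z$ by at most $2d_x$. With $S^2=\sum_x d_x^2$, we have $\Pr[|Z-\Ex Z|\ge t]\le2e^{-t^2/(2S^2)}$. Integration gives $\Ex(Z-\Ex Z)^k\le 2(kS^2)^{k/2}$ for even $k$.

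\item[(T2)] (Erd\H{o}s~\cite{Erd45}.) If at least $\nu>0$ of the real numbers $w_x$ satisfy $|w_x|\ge1$, then the sum $\sum_x\pm w_x$ with independent fair signs lies in any given open interval of length $2$ with probability at most $\nu^{-1/2}$.

\item[(T3)] (Ball~\cite{Bal86}.) If the variables $U_x$ are independent and uniform on $[0,1]$ and $w\neq 0$, then $\sum_x w_xU_x$ has density at most $\sqrt2/\|w\|_2$.

\item[(T4)] (Diakonikolas et al.~\cite{DGJ+10}.) For every $\eta>0$ there is a $k$ such that, in every dimension, the probability of any halfspace under $k$-wise independent fair signs is within $\eta$ of its probability under independent fair signs.

\item[(T5)] Fix $k$. Given a finite set $J$ and a power of two $Q\ge2$, one can construct, in time polynomial in $|J|$ and $Q$, a multiset of at least $|J|$ maps $\ell\colon J\to[Q]$ with two properties. The values of a uniformly chosen member are uniform and $k$-wise independent, and the multiset is invariant under $\ell\mapsto Q+1-\ell$.
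\end{enumerate}

For (T5), embed $J$ in a smallest field of characteristic two with at least $\max(|J|,Q)$ elements. Evaluate all polynomials of degree less than $k$, and read the first $\log_2Q$ bits of each value as $\ell(x)-1$. Adding a suitable constant to the polynomial complements these bits.

\section{Simulating an election by rankings}
\label{sec:sim}

This section is devoted to the following theorem. The ranking $\pi_a$ represents the alternative $a$, and the map $\alpha$ decodes an arbitrary ranking.

\begin{theorem}
\label{th:sim}
Fix $\varepsilon>0$ and an integer $d\ge1$. Given a succinct election and a positive integer $\Lambda$ in unary, one can construct in polynomial time a positive integer $\Gamma$ and a profile $P$ with $n\ge m\ge\Lambda$, whose voters form groups $V_1,\dots,V_N$ of equal size. There are polynomial-time maps $a\mapsto\pi_a$ from alternatives to rankings and $\sigma\mapsto\alpha(\sigma)$ from rankings to alternatives, with $\alpha(\pi_a)=a$, such that the following holds for every ranking $\sigma$ and every alternative $b$.
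\begin{enumerate}
\item[(a)] For each agent $i$, all but an $m^{-d}$-fraction of the voters $v\in V_i$ satisfy
\[
g_v(\sigma,\pi_b)<\Gamma\bigl(u_i(\alpha(\sigma))-u_i(b)+\tfrac12\bigr).
\]
\item[(b)] There is an odd function $\psi\colon\mathbb R\to[-1,1]$, depending on $\sigma$ and $b$, such that for each agent $i$ with $u_i(\alpha(\sigma))\le u_i(b)$ and each real $t$,
\[
\frac1{|V_i|}\sum_{v\in V_i}\sgn\bigl(g_v(\sigma,\pi_b)+t\bigr)\le\psi(t)+\varepsilon .
\]
\item[(c)] If $\alpha(\sigma)\ne b$, then $K(\sigma,\pi_b)\ge\Lambda\Gamma$.
\item[(d)] For each pair of candidates, the numbers of voters supporting its two orders differ by at most $n/\Lambda$.
\end{enumerate}
\end{theorem}

By part (a), if agent $i$ prefers $b$ to $\alpha(\sigma)$, then almost all of $V_i$ prefer $\pi_b$ to $\sigma$. By part (b) with $t=0$, if she is indifferent, then $\sigma$ has a margin of at most $\varepsilon$ within $V_i$. Other values of $t$ are needed only in Section~\ref{sec:exist}.

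We encode the alternatives by orders of auxiliary items in Section~\ref{sec:items}. We then define the candidates in Section~\ref{sec:clones} and the voters in Section~\ref{sec:voters}. Section~\ref{sec:close} deals with close votes, and Section~\ref{sec:param} fixes the parameters $k$, $Q$ and $B$ of the construction.

\subsection{From alternatives to orders of items}
\label{sec:items}

Let the circuit have $\gamma$ gates, counting its inputs. Its \emph{conflict graph} has one vertex for each gate and each assignment of values to this gate and its predecessors that is consistent with the function of the gate. For the output gate we keep only the assignments that give it the value $1$. Two vertices are adjacent if they give different values to some gate.

The vertices belonging to one gate form a clique, so an independent set has at most $\gamma$ vertices. The independent sets with exactly $\gamma$ vertices are the accepting computations. We denote the one for input $a\in A$ by $Y_a$. If $O_i'$ is the set of vertices that belong to a gate in $O_i$ and give it the value $1$, then $u_i(a)=|Y_a\cap O_i'|$.

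For each vertex $j$ create two \emph{items} $j^+$ and $j^-$. Let $X$ be the set of items and $r=|X|$. For a total order $\rho$ of $X$, let $Y(\rho)$ be the set of vertices $j$ such that $j^+$ precedes $j^-$. Let $e(\rho)$ be the number of ordered pairs $(j,l)$ of adjacent vertices such that $j^+$ precedes $l^-$. The \emph{penalty} of $\rho$ and its \emph{score} for agent $i$ are
\[
f(\rho)=\gamma-|Y(\rho)|+2e(\rho),\qquad s_i(\rho)=|Y(\rho)\cap O_i'|-2r(r+1)f(\rho).
\]

\begin{lemma}
\label{lem:penalty}
The penalty is a nonnegative integer, and $f(\rho)=0$ implies $Y(\rho)=Y_a$ for some $a\in A$. Conversely, for each $a\in A$ there is an order $\rho_a$ with $f(\rho_a)=0$ and $Y(\rho_a)=Y_a$, and hence with $s_i(\rho_a)=u_i(a)$.
\end{lemma}

\begin{proof}
Let $j,l\in Y(\rho)$ be adjacent. If neither $(j,l)$ nor $(l,j)$ were counted by $e(\rho)$, then each item in the sequence $j^+,j^-,l^+,l^-,j^+$ would precede the next, which is impossible. So $Y(\rho)$ spans at most $e(\rho)$ edges. Deleting one end of each leaves an independent set, and therefore $|Y(\rho)|\le\gamma+e(\rho)$. It follows that $f(\rho)\ge e(\rho)\ge0$. If $f(\rho)=0$, then $Y(\rho)$ is independent and has size $\gamma$.

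To obtain $\rho_a$, first list the items $j^-$ with $j\notin Y_a$, then the pairs $j^+,j^-$ with $j\in Y_a$, and finally the items $j^+$ with $j\notin Y_a$. Then $Y(\rho_a)=Y_a$. An item $j^+$ precedes an item $l^-$ only if $j,l\in Y_a$, so $e(\rho_a)=0$.
\end{proof}

\begin{lemma}
\label{lem:mcg}
There is a polynomial bound $Q_1$ in $r$ such that for each even $Q\ge Q_1$ and each agent $i$, one can efficiently construct orders $\tau_{i,1},\dots,\tau_{i,Q}$ of $X$ for which
\[
\sum_{q=1}^QK(\tau_{i,q},\rho)+2s_i(\rho)
\]
does not depend on $\rho$.
\end{lemma}

\begin{proof}
Up to an additive constant, $-s_i(\rho)$ is a sum of polynomially many indicators, repetitions allowed, of events of the form ``$y$ precedes $x$ in $\rho$''. For each of them take McGarvey's two orders
\[
x,y,z_1,\dots,z_{r-2}\qquad\text{and}\qquad z_{r-2},\dots,z_1,x,y .
\]
They agree only on $\{x,y\}$, so their distances from $\rho$ add up to a constant plus twice the indicator. Pad the list to length $Q$ with pairs of mutually reverse orders.
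\end{proof}

\subsection{Candidates and decoding}
\label{sec:clones}

The candidate set is $C=X\times[B]$, so $m=rB$. We call $(x,1),\dots,(x,B)$ the \emph{clones} of item $x$. The ranking $\pi_a$ arises from $\rho_a$ by replacing each item with its clones, in order of their indices.

An arbitrary ranking $\sigma$ of $C$ may scatter the clones. Choose one clone of each item, uniformly and independently, and let $\rho^\sigma$ be the random order of $X$ that $\sigma$ induces on the chosen clones. Put
\[
Y^*(\sigma)=\bigl\{j:\Pr[j\in Y(\rho^\sigma)]>\tfrac12\bigr\}.
\]
We define $\alpha(\sigma)=a$ if $Y^*(\sigma)=Y_a$, and $\alpha(\sigma)=a_0$ if there is no such $a$. Each of these probabilities is found by inspecting $B^2$ pairs of clones, so $\alpha$ is computable in polynomial time. Clearly $\alpha(\pi_a)=a$.

The next lemma shows that scattering the clones creates no useful compromise between alternatives: a single alternative is at least as good for all agents at once.

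\begin{lemma}
\label{lem:decode}
For every ranking $\sigma$ and every agent $i$, we have $\Ex\, s_i(\rho^\sigma)\le u_i(\alpha(\sigma))$.
\end{lemma}

\begin{proof}
Let $\beta=(r+1)\Pr[f(\rho^\sigma)>0]$. Since $f$ is a nonnegative integer,
\[
\Ex\, s_i(\rho^\sigma)\le\Ex\,|Y(\rho^\sigma)\cap O_i'|-2r\beta .
\]
If $\beta\ge\frac12$, then the right-hand side is at most $0$ and we are done.

Suppose that $\beta<\frac12$. Make two independent choices of clones, and pass from the first to the second by changing the clone of one item at a time. This gives $r+1$ orders, each distributed as $\rho^\sigma$. With probability at least $1-\beta$, all of them have penalty zero. In that event their sets $Y(\cdot)$ all have size $\gamma$. Consecutive sets differ in the membership of at most one vertex, so all these sets are equal. The first and the last order are independent, and hence
\[
\sum_{a\in A}\Pr[Y(\rho^\sigma)=Y_a]^2\ge1-\beta .
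\]
Thus some $a\in A$ has $\Pr[Y(\rho^\sigma)=Y_a]\ge1-\beta>\frac12$. This forces $Y^*(\sigma)=Y_a$ and $\alpha(\sigma)=a$. We conclude that $\Ex\, s_i(\rho^\sigma)\le u_i(a)+r\beta-2r\beta\le u_i(a)$.
\end{proof}

\subsection{The voters}
\label{sec:voters}

Let $k\ge4$ be even, let $Q\ge \max(Q_1,2)$ be a power of two, and let $B$ be a multiple of $Q$. Put $\Gamma=2B^2/Q^2$. By (T5), we obtain a $2k$-wise independent multiset $\cL$ of labellings $\ell\colon C\to[Q]$.

The group $V_i$ has one voter for each $\ell\in\cL$. She puts each candidate $x$ on pile $\ell(x)$ and sorts pile $q$ according to the order $\tau_{i,q}$ of the items, with clones of the same item in order of their indices. Her ranking lists the piles $1,\dots,Q$ one after another. Note that within a group, the relative order of two candidates depends only on their two labels.

For the rest of Section~\ref{sec:sim}, fix $\sigma$, $b$ and $i$, and write $\pi=\pi_b$. Let $g=g_v(\sigma,\pi)$ for a uniformly random voter $v\in V_i$.

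\begin{lemma}
\label{lem:mean}
$\Ex\, g\le\Gamma\bigl(u_i(\alpha(\sigma))-u_i(b)\bigr)$.
\end{lemma}

\begin{proof}
Two candidates lie on different piles with probability $1-1/Q$, and in that case both of their orders are equally likely. For each $q$, they both lie on pile $q$ with probability $1/Q^2$. Let $z(\sigma)$ count the pairs of clones of the same item that $\sigma$ lists against the order of their indices. Then
\[
\Ex\, K(\pi_v,\sigma)=\frac12\Bigl(1-\frac1Q\Bigr)\binom m2+\frac{z(\sigma)}Q+\frac{B^2}{Q^2}\,\Ex\sum_{q=1}^QK(\tau_{i,q},\rho^\sigma).
\]
By Lemma~\ref{lem:mcg}, this equals $z(\sigma)/Q-\Gamma\,\Ex\, s_i(\rho^\sigma)$ plus a term that does not depend on $\sigma$. For $\pi$ in place of $\sigma$, we have $z(\pi)=0$ and $s_i(\rho^{\pi})=u_i(b)$. Subtracting the two expressions and applying Lemma~\ref{lem:decode} proves the statement.
\end{proof}

We next bound the fluctuations of $g$. Let $I$ be the set of ordered pairs $(x,y)$ such that $x$ precedes $y$ in $\pi$ and $y$ precedes $x$ in $\sigma$. We view $I$ as the edge set of a graph on $C$ and put
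\[
S^2=\sum_{x\in C}\deg(x)^2,\qquad\text{so that}\qquad |I|\le S^2\le m^3 .
\]
A pair $(x,y)\in I$ contributes $+1$ to $g$ if the voter ranks $y$ before $x$, and $-1$ otherwise. Other pairs contribute nothing. We split the gain as $g=G+H$, where
\[
G=\sum_{(x,y)\in I}\sgn\bigl(\ell(x)-\ell(y)\bigr)
\]
comes from pairs on different piles, and $H$ from pairs on the same pile. The distribution of $G$ does not depend on $i$. It is symmetric about $0$, because $\cL$ is invariant under $\ell\mapsto Q+1-\ell$.

Both $g$ and $G$ are sums of terms that involve two labels each. Their moments up to order $k$ are therefore the same as for fully independent labels. Changing $\ell(x)$ changes either of them by at most $2\deg(x)$, so (T1) yields
\begin{equation}
\label{eq:moments}
\Ex(g-\Ex g)^k\le2(kS^2)^{k/2}\qquad\text{and}\qquad\Ex\, G^k\le2(kS^2)^{k/2}.
\end{equation}
Each term of $H$ has second moment $1/Q$. Terms of disjoint edges are independent, and at most $S^2$ ordered pairs of edges have a common end. Hence
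\begin{equation}
\label{eq:var}
\Var H\le S^2/Q .
\end{equation}

\subsection{Close votes}
\label{sec:close}

If $\sigma$ is close to $\pi$, then the expected gain can be much smaller than its fluctuations, and concentration does not tell us how the group votes. We show that the symmetric part $G$ is rarely small enough to be overturned by the fluctuations of $H$.

\begin{lemma}
\label{lem:anti}
For every $\eta>0$ there are $\lambda\in(0,1)$, $Q_0$ and $k_0$, depending only on $\eta$, with the following property. If $Q\ge Q_0$, $k\ge k_0$ and $S\ge1/\lambda$, then $\Pr[|G-t|\le\lambda S]\le\eta$ for every real $t$.
\end{lemma}

\begin{proof}
Let $h_x=\rank_\sigma[x]-\rank_\pi[x]$. This is the number of pairs in $I$ with first entry $x$ minus the number with second entry $x$. Hence, for any numbers $z_x$,
\begin{equation}
\label{eq:flow}
\sum_{(x,y)\in I}(z_x-z_y)=\sum_{x\in C}h_xz_x .
\end{equation}

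\begin{claim}
\label{cl:norm}
$\|h\|_2\ge S/2$.
\end{claim}

\begin{proof}
Taking $z=h$ in~\eqref{eq:flow} gives the classical identity $\|h\|_2^2=\sum_{(x,y)\in I}(h_x-h_y)$. For $(x,y)\in I$, the number $h_x-h_y$ is the distance between the positions of $x$ and $y$ in $\pi$ plus that distance in $\sigma$. In either ranking, the distances from $x$ to its $\deg(x)$ neighbours add up to at least $1+1+2+2+\cdots\ge\deg(x)^2/4$. Summing over $x$ counts each edge twice, so $2\|h\|_2^2\ge S^2/2$.
\end{proof}

We first treat a uniformly random ranking. Let $U_x$, $x\in C$, be independent and uniform on $[0,1]$, and put $G_0=\sum_{(x,y)\in I}\sgn(U_x-U_y)$.

\begin{claim}
\label{cl:cont}
If $0<\lambda<1$ and $S\ge1/\lambda$, then $\Pr[|G_0-t|\le\lambda S]\le8\lambda^{1/6}$ for every real $t$.
\end{claim}

\begin{proof}
\textbf{Case 1}: $|I|\le\lambda^{1/2}S^2$. Let $R_{xy}=\sgn(U_x-U_y)-2(U_x-U_y)$. This variable lies in $[-1,1]$ and has conditional mean zero given $U_x$, and also given $U_y$. So the variables $R_{xy}$ with $(x,y)\in I$ are uncorrelated, and their sum $R$ satisfies $\Ex R^2\le|I|$. Consequently $\Pr[|R|>\lambda^{1/6}S]\le\lambda^{1/6}$.

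By~\eqref{eq:flow}, $G_0-R=2\sum_xh_xU_x$. This has density at most $\sqrt2/S$, by (T3) and Claim~\ref{cl:norm}. It is therefore within $2\lambda^{1/6}S$ of $t$ with probability at most $4\sqrt2\,\lambda^{1/6}$. Adding the two bounds settles this case.

\textbf{Case 2}: $|I|>\lambda^{1/2}S^2$. Let $\theta=2\lambda^{-1/2}$. At most $S^2/\theta<|I|/2$ edges have an end of degree greater than $\theta$, and we discard them. Among the remaining edges, repeatedly select one and discard all edges that meet a neighbour, in the original graph, of one of its ends. Each round removes at most $2\theta^2$ edges. We thus obtain a matching with at least $|I|/(4\theta^2)\ge\lambda^{3/2}S^2/16$ edges, no two of which are joined by an edge of $I$.

Condition on the values $U_z$ outside the matching, and on the unordered pair $\{U_x,U_y\}$ for each matching edge $(x,y)$. What remains is one independent fair choice per matching edge. No term of $G_0$ depends on two of these choices.

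Exchanging the two values on a matching edge $(x,y)$, from $U_x<U_y$ to $U_x>U_y$, increases $G_0$ by at least $2$. This is a form of the swap argument in~\cite[Lemma~2]{VSW14}. Indeed, the coefficient of $\sgn(U_x-U_z)$ in $G_0$ is
\[
\omega(x,z)=\mathbf 1[x\text{ precedes }z\text{ in }\pi]-\mathbf 1[x\text{ precedes }z\text{ in }\sigma].
\]
The pair $(x,y)$ itself adds $2$, each $z$ whose value lies between the two exchanged values adds $2(\omega(x,z)-\omega(y,z))$, and nothing else changes. We have $\omega(x,z)\ge\omega(y,z)$, because $x$ precedes $y$ in $\pi$ and follows $y$ in $\sigma$.

Conditionally, $G_0$ is thus a constant plus a sum of the form in (T2) with $\nu=\lambda^{3/2}S^2/16$. The interval $[t-\lambda S,t+\lambda S]$ can be covered by $\lfloor\lambda S\rfloor+1\le2\lambda S$ open intervals of length $2$. Its probability is at most $2\lambda S\,\nu^{-1/2}=8\lambda^{1/4}\le8\lambda^{1/6}$.
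\end{proof}

To pass from $G_0$ to $G$, we follow the standard method of comparing moments through a smooth test function (see, e.g.,~\cite{DKN10}). Let
\[
F(z)=\Bigl(\frac{\sin z}z\Bigr)^2=\int_{-2}^2\cos(\xi z)\,\frac{2-|\xi|}4\,d\xi ,
\qquad
\Phi(Z)=\Ex\, F\Bigl(\frac{Z-t}{\lambda S}\Bigr).
\]
We have $0\le F(z)\le\min(1,z^{-2})$ and $F\ge\frac12$ on $[-1,1]$. The $j$th derivative of $F$ is bounded by $2^j$ in absolute value. Applying Claim~\ref{cl:cont} to the intervals of length $2\lambda S$ centred at $t+2j\lambda S$, $j\in\mathbb Z$, gives
\[
\Phi(G_0)\le8\lambda^{1/6}\Bigl(1+2\sum_{j\ge1}(2j-1)^{-2}\Bigr)\le32\lambda^{1/6}.
\]

Let $G_1$ be defined like $G$, but with the fully independent labels $\lceil QU_x\rceil$. The difference $G_0-G_1$ has mean zero, and the argument for~\eqref{eq:var} shows that its variance is at most $S^2/Q$. Hence $|\Phi(G_1)-\Phi(G_0)|\le2/(\lambda\sqrt Q)$.

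Finally, expand $z\mapsto F((z-t)/(\lambda S))$ around $0$ up to degree $k-1$. The polynomial part has the same expectation under $G$ and $G_1$, and the remainder is at most $(2|z|/(\lambda S))^k/k!$ in absolute value. With~\eqref{eq:moments} we get $|\Phi(G)-\Phi(G_1)|\le4(2\sqrt k/\lambda)^k/k!$. Altogether,
\[
\Pr[|G-t|\le\lambda S]\le2\Phi(G)\le64\lambda^{1/6}+\frac4{\lambda\sqrt Q}+\frac{8\,(2\sqrt k/\lambda)^k}{k!}.
\]
Choose $\lambda$ so that the first term is at most $\eta/3$. The other two terms tend to zero as $Q$ and $k$ grow.
\end{proof}

\subsection{Choosing the parameters}
\label{sec:param}

\begin{proof}[Proof of Theorem~\ref{th:sim}]
Take $\lambda$, $Q_0$ and $k_0$ from Lemma~\ref{lem:anti} for $\eta=\varepsilon/4$, and fix an even constant $k\ge\max(k_0,4d)$. Let $Q$ be the least power of two that is at least $\max\bigl(Q_0,Q_1,4\Lambda,4/(\varepsilon\lambda^2)\bigr)$, and let $B=(2k(rQ)^4)^2$. The construction takes polynomial time, and $n\ge m\ge\Lambda$.

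(a) We have $\Gamma=2m^2/(rQ)^2$, $S^2\le m^3$ and $\sqrt m\ge2k(rQ)^4$. Markov's inequality and~\eqref{eq:moments} give
\[
\Pr\Bigl[g-\Ex g\ge\frac\Gamma2\Bigr]\le2\Bigl(\frac{4km^3}{\Gamma^2}\Bigr)^{k/2}=2\Bigl(\frac{k(rQ)^4}m\Bigr)^{k/2}\le m^{-k/4}\le m^{-d}.
\]
Now apply Lemma~\ref{lem:mean}.

(b) Put $\psi(t)=\Ex\sgn(G+t)$. This function does not depend on $i$, and it is odd because $G$ is symmetric. It suffices to show that $\sgn(g+t)>\sgn(G+t)$ has probability at most $\varepsilon/2$.

If $S<1/\lambda$, then $\Pr[H\ne0]\le|I|/Q\le1/(\lambda^2Q)\le\varepsilon/4$. So suppose that $S\ge1/\lambda$. The event in question implies $G+t\le0\le G+t+H$, and hence $|G+t|\le\lambda S$ or $H\ge\lambda S$. The first possibility has probability at most $\varepsilon/4$ by Lemma~\ref{lem:anti}. For the second, Lemma~\ref{lem:mean} gives $\Ex H=\Ex g\le0$. By~\eqref{eq:var} and Chebyshev's inequality, its probability is at most $1/(\lambda^2Q)\le\varepsilon/4$.

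(c) If $\alpha(\sigma)\ne b$, then $Y^*(\sigma)$ and $Y_b$ differ at some vertex $j$. So $\sigma$ and $\pi_b$ disagree on at least half of the $B^2$ pairs formed by a clone of $j^+$ and a clone of $j^-$. Finally, $B^2/2=\Gamma Q^2/4\ge\Lambda\Gamma$.

(d) Two candidates share a pile for a $1/Q$-fraction of the voters, and the other voters split evenly.
\end{proof}

\section{Popular lotteries and popular sets of rankings}
\label{sec:struct}

We now transfer statements about general elections to rankings. Section~\ref{sec:lott} treats margins and lotteries, and Section~\ref{sec:sets} treats sets.

\subsection{Margins and lotteries}
\label{sec:lott}

\begin{corollary}
\label{cor:margins}
Apply Theorem~\ref{th:sim} to an election $\cE$ with $\Lambda\ge2/\varepsilon$. Then for all rankings $\sigma$ and alternatives $a,b$,
\[
\Delta_P(\sigma,\pi_b)\le\Delta_\cE(\alpha(\sigma),b)+\varepsilon
\qquad\text{and}\qquad
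|\Delta_P(\pi_a,\pi_b)-\Delta_\cE(a,b)|\le\varepsilon .
\]
Moreover, applying either of the maps $a\mapsto\pi_a$ and $\sigma\mapsto\alpha(\sigma)$ to a lottery increases its unpopularity margin by at most $\varepsilon$.
\end{corollary}

\begin{proof}
Consider the margin of $\sigma$ over $\pi_b$ within $V_i$. It is always at most $1$. If agent $i$ is indifferent between $\alpha(\sigma)$ and $b$, then it is at most $\psi(0)+\varepsilon=\varepsilon$ by part (b). If she prefers $b$, then it is at most $-1+2/m\le-1+\varepsilon$ by part (a). Averaging over $i$ gives the first inequality. The second follows by applying the first to $(\pi_a,b)$ and to $(\pi_b,a)$.

Averaging the first inequality over a lottery on $b$ and maximising over $\sigma$ proves the statement on $a\mapsto\pi_a$. For the statement on $\alpha$, rewrite the inequality as $\Delta_\cE(b,\alpha(\sigma))\le\Delta_P(\pi_b,\sigma)+\varepsilon$, average over $\sigma$, and maximise over $b$.
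\end{proof}

By part (d) of Theorem~\ref{th:sim}, adding $\lfloor n/\Lambda\rfloor+1\le2n/\Lambda$ voters with a common ranking turns the majority graph into the acyclic tournament of that ranking. This shows that the inclusion of popular rankings among Kemeny consensuses~\cite[Observation~3.2]{KCM23} is fragile.

\begin{observation}
For every $\varepsilon>0$ there is a profile whose majority graph is an acyclic tournament, in which some ranking has unpopularity margin at most $\varepsilon$, but the unique Kemeny consensus is not even $\varepsilon$-popular.
\end{observation}

\begin{proof}
Take one agent and two alternatives, where the agent prefers $b$ to $a_0$. Simulate this election with error $\varepsilon/2$ and $\Lambda>4/\varepsilon$, and add voters with ranking $\pi_{a_0}$ as above. Then $\pi_{a_0}$ is the unique Kemeny consensus, and all but a $3/\Lambda$-fraction of the voters prefer $\pi_b$ to it. By Corollary~\ref{cor:margins}, the unpopularity margin of $\pi_b$ is at most $\varepsilon/2+2/\Lambda$.
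\end{proof}

\subsection{How many rankings are needed?}
\label{sec:sets}

\begin{theorem}
\label{th:sets}
For every integer $k\ge1$ and every $c\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every election with strict preferences has a $c$-popular set of at most $k$ alternatives.
\item[(ii)] Every profile has a $c$-popular set of at most $k$ rankings.
\item[(iii)] Every profile whose majority graph is an acyclic tournament has a $c$-popular set of at most $k$ rankings.
\end{enumerate}
\end{theorem}

\begin{proof}
To derive (ii) from (i), break each voter's ties between rankings arbitrarily. All strict preferences are retained, so a set that is $c$-popular after breaking ties is also $c$-popular before. Clearly (ii) implies (iii).

Suppose that (i) fails for an election $\cE$. As $\cE$ is finite, there is a $\delta>0$ such that for every set of at most $k$ alternatives, at least a $(1-c+\delta)$-fraction of the agents prefer some common alternative to all its members. Apply Theorem~\ref{th:sim} with $d=1$, and add at most $2n/\Lambda$ voters to make the majority graph an acyclic tournament.

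Given rankings $\sigma_1,\dots,\sigma_k$, choose such an alternative $b$ for the set $\{\alpha(\sigma_1),\dots,\alpha(\sigma_k)\}$. If agent $i$ prefers $b$ to all members of this set, then by part (a), all but a $k/m$-fraction of $V_i$ prefer $\pi_b$ to all of $\sigma_1,\dots,\sigma_k$. These voters make up a fraction of at least
\[
(1-c+\delta)\,\frac{1-k/\Lambda}{1+2/\Lambda}
\]
of the electorate. For large $\Lambda$ this exceeds $1-c$, so (iii) fails.
\end{proof}

Statement (i) is true for $k=5$ and $c=\frac12$~\cite[Corollary~3.1]{SNL25}. It is false whenever $c>1-\frac2{k+1}$; see~\cite{CLR+25} and~\cite[Theorem~3]{SNL25}. We obtain the following.

\begin{corollary}
The least $k$ such that every profile has a Condorcet winning set of at most $k$ rankings equals the corresponding number for unrestricted elections. In particular, it is at least three and at most five.
\end{corollary}

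\section{On the complexity of approximate popularity}
\label{sec:compl}

So far we have not used that the simulated election may be succinct. We do so in Section~\ref{sec:search} for search problems, and in Section~\ref{sec:exist} for the existence problem.

\subsection{Finding a ranking with some support}
\label{sec:search}

\begin{observation}
\label{obs:kemeny}
Every Kemeny consensus is $\frac2{m^2}$-popular.
\end{observation}

\begin{proof}
Suppose that exactly a $(1-c)$-fraction of the voters prefer $\sigma$ to a Kemeny consensus. Each of them gains at least $1$, every other voter loses at most $\binom m2$, and the total gain is not positive. Hence $1-c\le c\binom m2$, which gives $c\ge1/(\binom m2+1)\ge2/m^2$.
\end{proof}

So $2/m^2$-popular rankings, Condorcet winning sets of size at most five, and popular lotteries always exist. Even much weaker objects are hard to find.

\begin{theorem}
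\label{th:search}
Fix an integer $d\ge1$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, for every profile, either an $m^{-d}$-popular set of at most $m^d$ rankings or an explicitly listed lottery with unpopularity margin at most $1-m^{-d}$. This holds even for profiles in which some ranking has unpopularity margin at most $\varepsilon$.
\end{theorem}

\begin{proof}
Given a Boolean formula, consider the succinct election with one agent whose alternatives are a default $a_0$ of utility $0$ and the satisfying assignments, each of utility $1$. Apply Theorem~\ref{th:sim} with $2d+2$ in place of $d$ and with $\Lambda\ge2/\varepsilon$. By Corollary~\ref{cor:margins}, the ranking that represents a best alternative has unpopularity margin at most $\varepsilon$.

Suppose that $b$ is a satisfying assignment. By part (a), if $\alpha(\sigma)=a_0$, then all but an $m^{-2d-2}$-fraction of the voters prefer $\pi_b$ to $\sigma$. Hence no set of at most $m^d$ such rankings is $m^{-d}$-popular. Likewise, every lottery over such rankings has unpopularity margin at least $1-2m^{-2d-2}>1-m^{-d}$. The output of the algorithm must therefore contain a ranking $\sigma$ for which $\alpha(\sigma)$ is a satisfying assignment. Decoding all rankings in the output decides satisfiability.
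\end{proof}

The choice of metric matters here. If voters use Spearman's footrule, then a ranking of minimum total distance can be found in polynomial time~\cite{DKN+01}, and the proof of Observation~\ref{obs:kemeny} shows that it is $m^{-2}$-popular.

\subsection{$\Sigma_2^p$-hardness of the gap problem}
\label{sec:exist}

Corollary~\ref{cor:margins} produces rankings that are only approximately popular. To obtain exact popularity, we add a few voters who absorb the error by defending the default alternative. They must do so without knowing the solution to the instance, which we therefore store in a separate part of the ranking.

\begin{theorem}
\label{th:gap}
For every fixed $0<\varepsilon\le\frac12$, the problem $\varepsilon$-\textsc{gap-popular-ranking} is $\Sigma_2^p$-hard, even for profiles with an acyclic majority graph. It is $\mathsf{coNP}$-hard for profiles whose majority graph is an acyclic tournament.
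\end{theorem}

\begin{proof}
We reduce from the $\Sigma_2^p$-complete problem of deciding whether a sentence $\exists x\in\{-1,1\}^T\,\forall y\;\varphi(x,y)$ is true, where $\varphi$ is a Boolean formula. Fix an integer $Z>3/\varepsilon$ and an odd integer $L\ge32Z^2$, and put $W=Z+1$ and $J=[T]\times[L]$. A vector $s\in\{-1,1\}^J$ encodes the assignment $x(s)$ in which each variable takes the majority value of its $L$ coordinates.

By (T5) with $Q=2$, together with (T4) and (T2), we can construct in polynomial time a multiset $\cH$ of vectors in $\{-1,1\}^J$ that is invariant under negation and satisfies
\begin{equation}
\label{eq:lo}
\Pr_{h\in\cH}\bigl[|\ip hw|<1\bigr]\le\frac1{2Z}
\quad\text{whenever at least $L/2$ coordinates of $w\in\mathbb R^J$ have $|w_e|\ge1$.}
\end{equation}
Indeed, for independent signs this probability is at most $(L/2)^{-1/2}\le1/(4Z)$. The event is a difference of two halfspaces, so $\eta=1/(8Z)$ suffices in (T4).

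\medskip\noindent\textbf{The election.}
The alternatives are a default $a_0$ and all triples $(s,y,j)$ such that $\varphi(x(s),y)$ is false and $j\in\{0,\dots,Z-1\}$. The agents are the pairs $(h,\xi)$ with $h\in\cH$ and $\xi\in\{0,\dots,Z-1\}$. Their utilities are
\[
u_{h,\xi}(a_0)=W|J|,\qquad u_{h,\xi}(s,y,j)=W|J|+W\ip hs+1+\bigl((j+\xi)\bmod Z\bigr).
\]
Apply Theorem~\ref{th:sim} with error $1/(2Z)$, $d=1$ and $\Lambda=4Z+2W|J|$. Let $P$ be the resulting profile and $C$ its candidate set. In each use of part (a), at most a $1/(4Z)$-fraction of each group is exceptional. Put $R=W\Gamma$.

\medskip\noindent\textbf{The profile.}
For each coordinate $e\in J$ add $2R$ \emph{blocks} of two new candidates each. Call the two orders of a block increasing and decreasing. We replace each voter $v$ in the group of agent $(h,\xi)$ by $Z$ \emph{regular} voters and one \emph{loyal} voter. They all begin their rankings with the blocks, in an order common to the whole profile. They rank the blocks of $e$ increasingly if $h_e=1$, and decreasingly otherwise. The regular voters continue with $\pi_v$, and the loyal voter continues with $\pi_{a_0}$. Call this profile $P'$.

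The two candidates of each block are tied, because $\cH$ is invariant under negation. By part (d) and $\Lambda>Z$, the majority graph on $C$ is the acyclic tournament of $\pi_{a_0}$. So $P'$ has an acyclic majority graph.

By Lemma~\ref{lem:pres}, it suffices to consider rankings that list the blocks in the common order and then $C$, both as challengers and as rankings to be defeated. We write such a ranking as $(z,\sigma)$. Here $z_e\in\{0,\dots,2R\}$ is the number of increasing blocks of coordinate $e$, and $\sigma$ is a ranking of $C$. These data determine all distances to voters. Replacing $z$ by $z'$ adds $\ip h{z'-z}$ to the gain of each voter of agent $(h,\xi)$.

\begin{claim}
If the sentence is false, then $P'$ has no $\varepsilon$-popular ranking.
\end{claim}

\begin{proof}
Consider a ranking $(z,\sigma)$. Suppose first that $\alpha(\sigma)=(s,y,j)$, and let $b=(s,y,(j+1)\bmod Z)$. All but a $1/Z$-fraction of the agents prefer $b$ to $\alpha(\sigma)$. By part (a), their non-exceptional regular voters prefer $(z,\pi_b)$ to $(z,\sigma)$.

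Suppose now that $\alpha(\sigma)=a_0$. Let $s_e=1$ if $z_e\ge R$, and $s_e=-1$ otherwise. Then all coordinates of $z-Rs$ lie in $\{0,\dots,2R\}$. Since the sentence is false, $b=(s,y,0)$ is an alternative for some $y$. By part (a), when $(z-Rs,\pi_b)$ replaces $(z,\sigma)$, every non-exceptional regular voter gains
\[
-R\ip hs-g_v(\sigma,\pi_b)>-R\ip hs+\Gamma\bigl(W\ip hs+\tfrac12\bigr)=\frac\Gamma2 .
\]

In both cases, the fraction of voters who do not prefer the challenger is at most $\frac1{Z+1}+\frac1Z+\frac1{4Z}<\varepsilon$.
\end{proof}

\begin{claim}
If the sentence is true, then $P'$ has a strongly popular ranking.
\end{claim}

\begin{proof}
Let $\varphi(x^*,y)$ be true for all $y$. Let $s^*\in\{-1,1\}^J$ repeat each value of $x^*$ in its $L$ coordinates, and put $z^*_e=R(1+s^*_e)$. We show that $(z^*,\pi_{a_0})$ is strongly popular.

Consider a challenger $(z,\sigma)$, and write $t_h=\ip h{z-z^*}$ and $\kappa=K(\sigma,\pi_{a_0})$. A regular voter gains $t_h+g_v(\sigma,\pi_{a_0})$, and a loyal voter gains $t_h-\kappa$. Let $\Delta_{\mathrm{reg}}$ and $\Delta_{\mathrm{loy}}$ be the challenger's margins among the two kinds of voters. We must prove that $Z\Delta_{\mathrm{reg}}+\Delta_{\mathrm{loy}}\le0$.

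\textbf{Case 1}: $\alpha(\sigma)=(s,y,j)$. By part (c), $\kappa\ge\Lambda\Gamma>2R|J|\ge t_h$ for all $h$. So $\Delta_{\mathrm{loy}}=-1$.

Since $\varphi(x(s),y)$ is false, $x(s)\ne x^*$. Hence $s_e=-s^*_e$ for more than $L/2$ coordinates $e$. For each of them, $z_e-z^*_e$ is zero or has the sign of $s_e$. The vector $w=s+(z-z^*)/R$ therefore satisfies the condition in~\eqref{eq:lo}. By the symmetry of $\cH$, at least a $(\frac12-\frac1{4Z})$-fraction of the agents have $\ip hw\le-1$. By part (a), their non-exceptional regular voters gain less than
\[
t_h+\Gamma\bigl(W\ip hs+Z+\tfrac12\bigr)<R\bigl(\ip hw+1\bigr)\le0 .
\]
So at least a $(\frac12-\frac1{2Z})$-fraction of the regular voters vote against the challenger, and $\Delta_{\mathrm{reg}}\le1/Z$.

\textbf{Case 2}: $\alpha(\sigma)=a_0$. We consider the agents $(h,\xi)$ and $(-h,\xi)$ together, noting that $t_{-h}=-t_h$. Suppose that $\kappa=0$ or $|t_h|>\kappa$. Then the gains of all their voters have the signs of $t_h$ and $-t_h$, respectively, and these votes cancel.

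Otherwise $|t_h|\le\kappa$ and $\kappa>0$. The margins among the loyal voters of the two agents add up to
\[
\sgn(t_h-\kappa)+\sgn(-t_h-\kappa)\le-1 .
\]
By part (b), the margins among their regular voters add up to at most
\[
\psi(t_h)+\psi(-t_h)+\frac2{2Z}=\frac1Z .
\]
Thus no such pair of agents contributes a positive amount to $Z\Delta_{\mathrm{reg}}+\Delta_{\mathrm{loy}}$.
\end{proof}

The two claims prove $\Sigma_2^p$-hardness. For $T=0$ the sentence asserts that $\varphi$ is a tautology, and we let $\cH$ consist of two copies of the empty vector. There are no blocks, and the majority graph is an acyclic tournament. This gives the second statement.
\end{proof}

\begin{corollary}
For every fixed rational $0<c\le\frac12$, deciding whether a profile has a $c$-popular ranking is $\Sigma_2^p$-complete. The same holds for weakly popular and for strongly popular rankings.
\end{corollary}

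\begin{proof}
Each problem asks for a ranking that passes a polynomial-time test against every ranking, so it lies in $\Sigma_2^p$. Hardness follows from Theorem~\ref{th:gap}, since a strongly popular ranking is $c$-popular for all $c\le\frac12$.
\end{proof}

\section{Summary and open questions}
\label{sec:summary}

We have shown that majority voting between rankings reproduces every election, up to an arbitrarily small error in the vote shares. As a result, the Kendall distance does not reduce the worst-case size of Condorcet winning sets. Unless $\mathsf P=\mathsf{NP}$, it also allows no efficient rule to guarantee an inverse-polynomial fraction of support. Deciding the existence of a popular ranking remains $\Sigma_2^p$-hard when the only other possibility is that every ranking is outvoted almost unanimously.

The simulation needs many voters and many candidates, and the following questions are left open.

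\begin{enumerate}
\item What is the largest $c(m)$ such that every profile with $m$ candidates has a $c(m)$-popular ranking? Observation~\ref{obs:kemeny} and the proof of~\cite[Theorem~4.4]{KCM23} give $2/m^2\le c(m)\le1/m$.
\item Is $\varepsilon$-\textsc{gap-popular-ranking} intractable for a number of voters that depends only on $\varepsilon$?
\item Is there an analogue of Theorem~\ref{th:sets} for the sum of squared rank differences, or do two rankings always suffice under that distance?
\end{enumerate}

\end{document}
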